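# Capacitated/Fair Clustering with Outliers via Farthest-First Traversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Capacitated $k$-Median with Outliers (C$k$MO), we may discard $m$ clients and must assign the others to at most $k$ facilities of limited capacity, at minimum total distance. Dabas, Gupta and Inamdar, and independently Jaiswal and Kumar, showed that a $\gamma$-approximation for the problem without outliers yields a $(\gamma+\epsilon)$-approximation for C$k$MO in the same metric, with an overhead that is FPT in $k$, $m$ and $\epsilon$. Both proofs combine an approximation algorithm for $(k+m)$-Median, random sampling, and flows or matchings.

We give a short proof that uses none of these tools. A farthest-first traversal splits the clients into $k+m+\lfloor 4m/\epsilon\rfloor$ cells. We guess how many outliers each cell contains, and delete that many *arbitrary* clients from it. The analysis consists of one counting argument and one exchange argument. The reduction is deterministic, and it extends to $k$-Means, $k$-Facility Location and $(\alpha,\beta)$-fair clustering.

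## 1 Introduction

Clustering objectives such as $k$-Median and $k$-Means are often studied under side conditions. Two common ones are *capacities*, which limit the size of a cluster, and *outliers*, which let a solution ignore a few points. The two interact. Without capacities, the best clients to discard are those farthest from the open facilities. With capacities, it may be better to discard a nearby client whose place is needed by another. Identifying the right outliers therefore looks difficult, which suggests the following question.

> How little do we need to know about the outliers of an optimal solution in order to remove them?

We show that it is enough to know their number in each part of one greedily computed partition. Our main problem is the following.

> **Capacitated $k$-Median with Outliers (C$k$MO)**
>
> **Input:** An instance $I=((P,d),C,\mathcal F,k,u,m)$, consisting of a metric space $(P,d)$, a set $C\subseteq P$ of $n\ge1$ clients, a set $\mathcal F\subseteq P$ of facilities with capacities $u_f\in\mathbb N$, and integers $k\ge 1$ and $0\le m\le n$.
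>
> **Task:** Choose
> - a set $F\subseteq\mathcal F$ with $|F|\le k$,
> - a set $O\subseteq C$ of outliers with $|O|\le m$, and
> - a map $\sigma:C\setminus O\to F$ with $|\sigma^{-1}(f)|\le u_f$ for all $f\in F$,
>
> so as to minimize $\mathrm{cost}(\sigma)=\sum_{c\in C\setminus O}d(c,\sigma(c))$.

The case $m=0$ is Capacitated $k$-Median (C$k$M).

**FPT Approximations.** An algorithm is FPT in a parameter $p$ if it runs in time $f(p)\cdot|I|^{O(1)}$. Adamczyk et al. [1] gave a $(7+\epsilon)$-approximation for C$k$M that is FPT in $k$ and $\epsilon$. Cohen-Addad and Li [6] improved the ratio to $3+\epsilon$, and to $1+\epsilon$ in Euclidean space.

A separate line of work reduces problems with outliers to their outlier-free versions. Bhattacharya et al. [4] did this for Euclidean $k$-Means, and Agrawal et al. [2] for uncapacitated clustering in general metrics. Dabas, Gupta and Inamdar [7] obtained such a reduction under capacities and under fairness constraints. Their main theorem is the one we reprove.

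**Recent Related Work.** Independently of [7], Jaiswal and Kumar [9] gave a randomized reduction for a broad class of constraints, including capacities. It creates $((k+m)/\epsilon)^{O(m)}$ outlier-free instances, and it is the simplest earlier proof of the theorem that we know. For $k$-Median with outliers, Zhang et al. [11] report a sampling-based reduction with $(k/m+1/\epsilon)^{O(m)}$ instances. Our bound has the same form as theirs, and we do not claim that form as new.

### 1.1 Our Results and Techniques

We give an elementary proof of the following theorem. Apart from the word "deterministic", it is the main theorem of [7].

**Theorem 1 (Informal).** *C$k$MO reduces to C$k$M over the same metric space, with an arbitrarily small loss $\epsilon$ in the approximation ratio. The reduction is deterministic, and FPT in $k$, $m$ and $\epsilon$.*

The formal statement is Theorem 3. The proof also covers $z$-th powers of distances and facility opening costs. Figure 1 lists some consequences.

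| Problem (capacitated or $(\alpha,\beta)$-fair) | Metric | Ratio |
|---|---|---|
| $k$-Median with Outliers | Arbitrary | $3+\epsilon$ |
| $k$-Means with Outliers | Arbitrary | $9+\epsilon$ |
| $k$-Median or $k$-Means with Outliers | Euclidean | $1+\epsilon$ |

*Figure 1: Known guarantees that the reduction recovers. Without outliers, these ratios are achieved under capacities in time FPT in $k$ and $\epsilon$ [6], and under fairness in time FPT in $k$, $\epsilon$ and the number of groups [3]. These algorithms are used only for this table.*

**Sampling approaches and comparison to related work.** Both earlier proofs start from a constant-factor approximation for $(k+m)$-Median. Dabas et al. [7] cut its clusters into rings, sample from each ring, and prove that the sample approximately preserves the cost of every feasible set of facilities. This takes minimum-cost flows with outliers, a concentration inequality for Lipschitz functions, a rerouting bound from [6], and an argument that combines the rings. The resulting coreset is of separate interest, but the reduction does not need one.

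Jaiswal and Kumar [9] divide the optimal outliers into those far from the $k+m$ centers and those near them. They catch the far ones by sampling in proportion to distance. They guess the number of near ones at each center, and select proxies for them by a minimum-cost $b$-matching. A proxy may itself be an outlier belonging to another center, so they then repair the correspondence by decomposing it into paths and cycles.

**Our partition and analysis.** We run farthest-first traversal for about $4m/\epsilon$ steps beyond $k+m$. The selected clients are pairwise at distance at least $r$, the final covering radius. Any solution must therefore pay at least $r/2$ for all but $k+m$ of them. It follows that *every* cell has diameter at most $\epsilon\cdot\mathrm{OPT}/m$, so exchanging $m$ outliers inside their cells costs at most $\epsilon\cdot\mathrm{OPT}$.

This removes each of the components above. The traversal supplies its own lower bound on OPT, so no median algorithm is needed. No client is far from the selected ones, so nothing is sampled. The cells are disjoint and any member of a cell can serve as a proxy, so there is no matching to compute or repair.

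The individual ideas have precedents:

- Guessing outlier counts and exchanging outliers with nearby proxies is from [9].
- Partitions into few parts of diameter $O(\epsilon\cdot\mathrm{OPT}/m)$ appear in the robust coresets of Jiang and Lou [10], who obtain them from an approximate solution by averaging.
- The traversal and its separation property are due to Gonzalez [8]. Ceccarello et al. [5] run it beyond $k+m$ steps for $k$-Center with outliers.

Our contribution is the observation that the traversal alone produces such a partition, and that this partition is all the reduction needs.

**Fair Clustering with Outliers.** In $(\alpha,\beta)$-fair clustering the clients are colored, and each color must make up a prescribed share of each cluster. Color $g$ may lose $m_g$ clients as outliers. Exchanging only clients of the same color gives the second main result of [7].

**Theorem 2 (Informal).** *Theorem 1 also holds for $(\alpha,\beta)$-fair $k$-Median, with $m=\sum_g m_g$. The number of outlier-free instances is bounded independently of the number of colors.*

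## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$, $[t]=\{1,\dots,t\}$ and $d(c,S)=\min_{p\in S}d(c,p)$. Distinct points may be at distance zero. A *solution* is a triple $(F,O,\sigma)$ satisfying the constraints above, and $\mathrm{OPT}(I)$ is the minimum cost of a solution.

We assume that $I$ has a solution, that is, some set of at most $k$ facilities has total capacity at least $n-m$. Discarding an additional client violates no capacity and does not increase the cost. Hence some optimal solution has exactly $m$ outliers.

For $X\subseteq C$, let $I-X$ be the outlier-free instance with clients $C\setminus X$ and the same metric, facilities, capacities and $k$. If $|X|=m$, then $I-X$ is feasible, and each of its solutions $(F,\sigma)$ gives a solution $(F,X,\sigma)$ of $I$ with the same cost.

Throughout, $\mathcal A$ is a $\gamma$-approximation algorithm for the outlier-free problem. Its running time on instances of size at most $s$ is bounded by $T(s,k)$.

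## 3 The Algorithm

Fix $\epsilon>0$, and let
$$t=k+m+\lfloor 4m/\epsilon\rfloor .$$

1. **Partition.** Let $p_1$ be any client. For $i=1,\dots,t$, let $p_{i+1}$ be a client farthest from $\{p_1,\dots,p_i\}$. (Clients may repeat once this distance is zero.) Partition $C$ into possibly empty *cells* $V_1,\dots,V_t$, by placing each client in the cell of a nearest point among $p_1,\dots,p_t$.
2. **Guess.** A *guess* is a vector $x\in\mathbb N^t$ with $\sum_i x_i=m$ and $x_i\le|V_i|$ for all $i$. For each guess, form one set $X$ by taking any $x_i$ clients from each $V_i$, and run $\mathcal A$ on $I-X$.
3. **Output.** Return the cheapest solution found, with its set $X$ as the outliers.

The key lemma says that, up to a factor $1+\epsilon$, only the number of outliers in each cell matters. We prove it in Section 4.

**Lemma 1.** *Let $(F,O,\sigma)$ be a solution of $I$, and let $X\subseteq C$ satisfy $|X\cap V_i|=|O\cap V_i|$ for all $i\in[t]$. Then $\mathrm{OPT}(I-X)\le(1+\epsilon)\,\mathrm{cost}(\sigma)$.*

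We first bound the running time, and then use Lemma 1 to bound the cost.

**Lemma 2.** *The algorithm calls $\mathcal A$ once if $m=0$, and otherwise at most $\big(e\,(2+k/m+4/\epsilon)\big)^m$ times. It runs in time $f(k,m,\epsilon)\cdot T(|I|,k)\cdot|I|^{O(1)}$.*

*Proof.* There are $\binom{t+m-1}{m}$ vectors in $\mathbb N^t$ with sum $m$. For $m\ge1$ this is at most $(e(t+m)/m)^m$, and $t+m\le k+2m+4m/\epsilon$. Each call is on an instance of size at most $|I|$. Step 1, and the remaining work for each vector, take time polynomial in $t$ and $|I|$. ∎

**Lemma 3.** *The algorithm returns a solution of $I$ of cost at most $\gamma(1+\epsilon)\,\mathrm{OPT}(I)$.*

*Proof.* Every set $X$ in Step 2 has size $m$, so the output is a solution of $I$. Let $(F,O,\sigma)$ be an optimal solution with $|O|=m$. Then $x_i=|O\cap V_i|$ defines a guess. By Lemma 1, the set $X$ formed for this guess satisfies $\mathrm{OPT}(I-X)\le(1+\epsilon)\mathrm{OPT}(I)$. On $I-X$, algorithm $\mathcal A$ finds a solution of cost at most $\gamma\cdot\mathrm{OPT}(I-X)$. ∎

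If $\mathcal A$ is randomized, we ignore any infeasible outputs. Only the one call used in this proof has to succeed, so the success probability of $\mathcal A$ is preserved.

Lemmas 2 and 3 hold for every $\gamma\ge1$. As in [7], we regard $\gamma$ as a constant when writing the loss additively. Running the algorithm with $\epsilon/\gamma$ in place of $\epsilon$ gives the formal version of Theorem 1.

**Theorem 3.** *Suppose C$k$M has a $\gamma$-approximation algorithm $\mathcal A$ with running time $T$. Then, for every $\epsilon>0$, C$k$MO has a $(\gamma+\epsilon)$-approximation algorithm with running time $f(k,m,\epsilon)\cdot T(|I|,k)\cdot|I|^{O(1)}$. Apart from its calls to $\mathcal A$, the algorithm is deterministic. Each call is on an instance obtained from $I$ by deleting $m$ clients.*

It remains to prove Lemma 1.

## 4 Analysis of the Cells

Fix $(F,O,\sigma)$ and $X$ as in Lemma 1, and let
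$$r=d(p_{t+1},\{p_1,\dots,p_t\}).$$
Since $p_{t+1}$ is a farthest client, every client of $V_i$ is within distance $r$ of $p_i$. Hence every cell has diameter at most $2r$. The following claim shows that $r$ is small compared with the cost of $\sigma$.

**Claim 1.** *If $r>0$, then at least $t+1-k-m$ clients $c\in C\setminus O$ have $d(c,\sigma(c))\ge r/2$.*

*Proof.* For $1\le i<j\le t+1$, the choice of $p_j$ gives
$$d(p_i,p_j)\ \ge\ d(p_j,\{p_1,\dots,p_{j-1}\})\ \ge\ d(p_{t+1},\{p_1,\dots,p_{j-1}\})\ \ge\ r .$$
In particular, $p_1,\dots,p_{t+1}$ are distinct. At most $m$ of them are outliers. By the triangle inequality, each of the at most $k$ facilities in $F$ is at distance less than $r/2$ from at most one of them. All the others are served at distance at least $r/2$. ∎

*Proof of Lemma 1.* Since $t+1-k-m>4m/\epsilon$, Claim 1 gives $\mathrm{cost}(\sigma)\ge(4m/\epsilon)(r/2)$. This also holds when $r=0$. Thus
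$$2rm\le\epsilon\cdot\mathrm{cost}(\sigma).\tag{1}$$

Each cell contains equally many clients of $O\setminus X$ and of $X\setminus O$. Pair them up arbitrarily within the cell. Let $\pi$ send each client of $O\setminus X$ to its partner, and fix each client outside $O\cup X$. Then $\pi:C\setminus X\to C\setminus O$ is a bijection. It moves at most $m$ clients, each by a distance of at most $2r$.

Let $\sigma'=\sigma\circ\pi$, so that each client $c$ takes the place of $\pi(c)$. Since $\pi$ is a bijection, every facility serves the same number of clients under $\sigma'$ as under $\sigma$. So $(F,\sigma')$ is a solution of $I-X$. For every $c\in C\setminus X$,
$$d(c,\sigma'(c))\le d(c,\pi(c))+d\big(\pi(c),\sigma(\pi(c))\big).\tag{2}$$
Summing over $c$ and applying (1), we get
$$\mathrm{cost}(\sigma')\le 2rm+\mathrm{cost}(\sigma)\le(1+\epsilon)\,\mathrm{cost}(\sigma).\qquad∎$$

This completes the proof of Theorem 3.

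## 5 Extensions to Other Objectives and to Fairness

### 5.1 Capacitated $k$-Means and $k$-Facility Location with Outliers

Fix $z\ge1$, give each facility an opening cost $o_f\ge0$, and consider the objective
$$\sum_{f\in F}o_f+\mathrm{cost}_z(\sigma),\qquad\text{where}\quad\mathrm{cost}_z(\sigma)=\sum_{c\in C\setminus O}d(c,\sigma(c))^z.\tag{3}$$
Taking $z=2$ and $o\equiv0$ gives $k$-Means, and taking $z=1$ gives $k$-Facility Location. Only the number of cells changes. For $0<\epsilon\le1$, set
$$\eta=\frac{\epsilon}{2z},\qquad t=k+m+\lfloor m(4/\eta)^z\rfloor.\tag{4}$$

**Lemma 4.** *With $t$ as in (4), the assignment $\sigma'$ from the proof of Lemma 1 satisfies $\mathrm{cost}_z(\sigma')\le(1+\epsilon)\,\mathrm{cost}_z(\sigma)$, for any pairing within the cells.*

*Proof.* Claim 1 now gives $\mathrm{cost}_z(\sigma)\ge m(4/\eta)^z(r/2)^z$, which is trivial if $r=0$. Equivalently, $2r\,m^{1/z}\le\eta\,\mathrm{cost}_z(\sigma)^{1/z}$. Applying the triangle inequality of the $\ell_z$ norm to (2) gives
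$$\mathrm{cost}_z(\sigma')^{1/z}\le 2r\,m^{1/z}+\mathrm{cost}_z(\sigma)^{1/z}\le(1+\eta)\,\mathrm{cost}_z(\sigma)^{1/z}.$$
Finally, $(1+\eta)^z\le e^{\epsilon/2}\le1+\epsilon$. ∎

The exchange leaves $F$, and hence the opening cost, unchanged. So Lemma 1 holds for objective (3). Lemma 3 and Theorem 3 follow as before, with at most $\big(e\,(2+k/m+(8z/\epsilon)^z)\big)^m$ calls to $\mathcal A$ for ratio $\gamma(1+\epsilon)$ when $m\ge1$.

### 5.2 $(\alpha,\beta)$-Fair Clustering with Outliers

**Definition 1.** The clients are partitioned into colors $C_1,\dots,C_\ell$. Color $g$ has bounds $\alpha_g,\beta_g\in[0,1]$ and a budget $m_g\in\mathbb N$, and $m=\sum_g m_g$. A *fair solution* is a triple $(F,O,\sigma)$ with $|F|\le k$ and $\sigma:C\setminus O\to F$ such that, for all $g\in[\ell]$ and $f\in F$,
$$|O\cap C_g|\le m_g\qquad\text{and}\qquad\beta_g\,|\sigma^{-1}(f)|\le|\sigma^{-1}(f)\cap C_g|\le\alpha_g\,|\sigma^{-1}(f)|.$$
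Capacities may be imposed as well. The goal is to minimize (3), and we assume that a fair solution exists.

The following is the formal version of Theorem 2.

**Theorem 4.** *Let $\mathcal A$ be a $\gamma$-approximation for this problem without outliers, let $0<\epsilon\le1$, and let $t$ be as in (4). The problem with outliers has a $\gamma(1+\epsilon)$-approximation that makes at most $(t+1)^m$ calls to $\mathcal A$, all on instances of the form $I-X$. Its running time is $f(k,m,\epsilon)\cdot T(|I|,k)\cdot|I|^{O(1)}$.*

*Proof.* Compute the cells as in Step 1, ignoring colors. A guess now consists of integers $0\le x_{i,g}\le|V_i\cap C_g|$ with $\sum_i x_{i,g}\le m_g$ for each $g$. For color $g$ this is a multiset of at most $m_g$ cells. So there are at most $\prod_g(t+1)^{m_g}=(t+1)^m$ guesses.

For each guess, form $X$ from any $x_{i,g}$ clients of each $V_i\cap C_g$, and run $\mathcal A$ on $I-X$. Some of these instances may be infeasible, so we stop each call after $T(|I|,k)$ steps and keep only feasible outputs. Every such output, together with its set $X$, is a fair solution of $I$. We return the cheapest.

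Let $(F,O,\sigma)$ be an optimal fair solution, and consider the guess $x_{i,g}=|O\cap V_i\cap C_g|$. We can pair $O\setminus X$ with $X\setminus O$ inside each set $V_i\cap C_g$. Then $\pi$ preserves colors, so each facility serves the same number of clients of each color under $\sigma'=\sigma\circ\pi$ as under $\sigma$. Hence $(F,\sigma')$ is feasible for $I-X$.

The only constraints used in Claim 1 and Lemma 4 are $|F|\le k$ and $|O|\le m$. Therefore $\mathrm{OPT}(I-X)\le(1+\epsilon)\mathrm{OPT}(I)$, and the call on $I-X$ achieves the stated ratio. ∎

The proof also allows overlapping groups $C_1,\dots,C_\ell$ that cover $C$. Call the set of groups containing a client its *type*. An outlier belongs only to groups with $m_g\ge1$. There are at most $m$ such groups, so at most $2^m$ types are possible for an outlier. We guess a multiset of at most $m$ pairs (cell, type), and keep the guesses that can be realized within the budgets. Pairing within each cell and type preserves all group memberships. This gives the same ratio with at most $(2^m t+1)^m$ calls.

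## 6 Conclusion

We showed that one farthest-first traversal suffices to reduce capacitated or fair clustering with outliers to the outlier-free problem. The candidate outlier sets are built without looking at the facilities, capacities, opening costs or fairness bounds, so one list serves all choices of these.

The argument leaves two questions unanswered. Can a reduction that does inspect the facilities preserve both the ratio and the metric in time FPT in $k$ and $\epsilon$ alone? Is there a similarly short reduction for objectives such as the sum of radii, where the distances counted in Claim 1 no longer add up?
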